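\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\Sym}[2]{\textup{Sym}_{#1}(\RR^{#2})}
\DeclareMathOperator{\emb}{emb}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\dist}{dist}

\title{On the Approximation Bottlenecks of\\ Deep Polynomial Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study narrow layers in neural networks with $n$ inputs, $r$-th power activations and no biases. Kileel, Trager and Bruna showed that if a fixed layer has width $2n-2$, then sufficiently deep networks cannot represent a general polynomial of their degree. We determine how far this can be strengthened to a \emph{lower bound on the uniform approximation error} on the sphere, independent of the depth and of all other widths. In the first layer, such a bound holds exactly up to width $2n-2$. In all sufficiently late layers, it holds exactly up to width $n-1$ if $r$ is odd. If $r$ is even, it holds exactly up to the \emph{embedding dimension of the real projective space} $\RP^{n-1}$, apart from seven small values of $n$ for which we give two-sided bounds. Consequently, width $2n-2$ obstructs approximation in every layer if and only if $r$ is even and $n-1$ is a power of two. We also prove that the least constant width at which quadratic networks with one output are universal is exactly $2n-1$.
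\end{abstract}

\section{Introduction}

A basic question about a network architecture is whether the damage done by one narrow layer can be repaired by the rest of the network. For \emph{deep polynomial networks}, Kileel, Trager and Bruna~\cite{KTB} gave an algebraic answer. With $n$ inputs, width $2n-2$ in any fixed layer is an \emph{asymptotic bottleneck}: at all large depths, the networks lie in a proper subvariety of the space of polynomials, whatever the other widths are. They also showed, assuming a conjecture on generic forms, that width $2n$ is not an asymptotic bottleneck~\cite[Theorem~19]{KTB}.

This theorem concerns exact representation, and its ambient space changes with the depth. It leaves open whether any \emph{fixed} function is out of reach, since a sequence of proper subvarieties may still approximate everything. In this paper, we ask for the strong form of the bottleneck property: one target and one $\varepsilon>0$ such that every network with the given narrow layer has error at least $\varepsilon$.

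The answer depends on two things that the bound $2n-2$ does not see, namely the position of the layer and the parity of the activation degree $r$. In the first layer, the strong form holds for width $2n-2$ and fails for width $2n-1$ (Theorem~\ref{thm:first}). For odd $r$, this happens even though a first layer of width $n$ can already be a homeomorphism. In late layers, the width needed for universal approximation falls to $n$ for odd $r$, whereas for even $r$ it is governed by the embedding problem for $\RP^{n-1}$ (Theorem~\ref{thm:deep}). Thus, for $n\geq 17$, finding the best bottleneck theorem of this kind for quadratic networks is \emph{equivalent} to a classical problem of topology. Finally, for $r=2$, no other layer has to be wider than the first (Theorem~\ref{thm:narrow}).

\subsection{Related work}

Much of the work following~\cite{KTB} concerns dimension, identifiability and filling at a fixed depth~\cite{FRWY,UBDC,MM,DR}. The widths $2n-2$, $2n-1$ and $2n$ reflect the double points of projections of complex Veronese varieties; see also~\cite{BC}. An error bound on the sphere for a shallow quadratic network is computed in~\cite{AJ}. These results do not bound the error uniformly over all depths, and we know of no earlier determination of the thresholds studied here.

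For networks with biases there is a large literature on minimal width~\cite{KL,PYLS,Hwang}, and Kidger and Lyons~\cite{KL} treat polynomial activations. Chu and Weinkove~\cite{CW} derive lower bounds for monotone activations from the \emph{existence} of certain immersions of projective spaces. Our networks are homogeneous, which changes the problem. Even activations identify antipodal points, and the layers after a bottleneck can only apply a homogeneous polynomial to its output.

Approximation by homogeneous polynomials on convex surfaces is studied in~\cite{KS,Varju,BK}, and Colbrook~\cite{Colbrook} recently treated all symmetric convex bodies. It is known in this area that cusps of non-convex curves obstruct approximation~\cite{KS,Varju}. Proposition~\ref{prop:round} and Lemma~\ref{lem:cusp} are versions of these two phenomena, in higher codimension and uniformly in the weights, respectively. We prove them directly.

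We borrow several other ideas. Splitting $2n-2$ linear forms into two halves is the standard argument of real phase retrieval~\cite{BCE}. Non-embedding theorems have been used to count measurements in quantum tomography~\cite{HMW}. Embedding projective space by squaring polynomials goes back to Hopf~\cite{Hopf}. Lie brackets and diffeomorphisms are used to prove universality in~\cite{CLT,Hwang}.

\paragraph{Main contributions.}
\begin{itemize}
\item We strengthen the bottleneck theorem to an error bound in the first layer, for every $r\geq2$, and show that no width above $2n-2$ admits such a bound in any layer (Theorem~\ref{thm:first}).
\item We find the threshold in late layers, for all $n$ when $r$ is odd and for all but seven $n$ when $r$ is even (Theorem~\ref{thm:deep}). For even $r$, a single scalar target with values in $[1,2]$ forces error $1/10$.
\item We show that quadratic networks with one output and all hidden widths equal to $2n-1$ are universal, which is optimal (Theorem~\ref{thm:narrow}).
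\end{itemize}

\paragraph{Notation.}
Throughout, $n\geq2$ and $r\geq2$. A \emph{form} is a homogeneous polynomial, and $\Sym{s}{n}$ is the space of real forms of degree $s$ in $n$ variables. We write $S\subset\RR^n$ for the unit sphere, $|\cdot|$ for the Euclidean norm, and $\|f\|=\sup_S|f|$. The metric on $\RP^{n-1}=S/\pm$ is $\dist(x,y)=\min(|x-y|,|x+y|)$.

\section{Basic setup}

We use the model of~\cite{KTB}. A network of depth $h$ and widths $(d_0,\ldots,d_h)$, with $d_0=n$, is a map
\begin{equation}
F(x)=W_h\rho_rW_{h-1}\cdots\rho_rW_1x,\qquad W_i\in\RR^{d_i\times d_{i-1}},
\end{equation}
where $\rho_r$ is the coordinatewise $r$-th power. Its components are forms of degree $r^{h-1}$, so $F$ is determined by its values on $S$. This lets us compare networks of different depths. A \emph{target} is a continuous map $f:S\to\RR^q$, for some $q\geq1$, with the parity that all networks of depth $h\geq2$ share:
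\[
f(-x)=(-1)^rf(x).
\]

A \emph{feature map} of width $m$ in layer $i$ is a map $P=(p_1^r,\ldots,p_m^r)$ with $p_j\in\Sym{r^{i-1}}{n}$.

\begin{restatable}{lemma}{Factor}\label{lem:factor}
Fix $1\leq i<h$. As the other hidden widths vary, the networks with $d_i=m$ and $d_h=q$ are exactly the maps $G\circ P$, where $P$ is a feature map of width $m$ in layer $i$ and $G\in\Sym{r^{h-i-1}}{m}^q$.
\end{restatable}

\subsection{Examples}

Two examples with $n=2$ show the obstructions that will appear.

\begin{example}
For $r=2$, the feature map $(x_1^2,x_2^2)$ folds the circle $\RP^1$ onto a segment. Later layers cannot tell $(x_1,x_2)$ from $(x_1,-x_2)$, so they cannot approximate $x_1x_2$. Other weights give other folds. A lower bound for the width must find one target that defeats all of them.
\end{example}

\begin{example}
For $r=3$, the feature map $(x_1^3,x_2^3)$ sends the circle homeomorphically onto an astroid. No information is lost, yet the cusps of the astroid will prevent later layers from approximating even the identity map. In a later layer we may instead take $p_j=x_jg(x)$, where $g$ is positive on $S$. This still has width two, and a suitable $g$ makes the image $C^2$-close to a circle.
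\end{example}

\subsection{Objectives}

\begin{definition}
The width $m$ is an \emph{approximation bottleneck} in layer $i$ (for $n$ and $r$) if there are a target $f:S\to\RR^q$ and $\varepsilon>0$ such that $\|F-f\|\geq\varepsilon$ for every network $F$ of any depth $h>i$ with $d_i=m$ and $d_h=q$. We write $m_i=m_i(n,r)$ for the least width that is not an approximation bottleneck in layer $i$.
\end{definition}

Since a layer can be padded with zeros, the approximation bottlenecks are exactly the widths below $m_i$. Our goal is to compute this threshold. We will see that $m_i\leq2n-1$. Hence every approximation bottleneck is an asymptotic bottleneck by~\cite[Theorem~19]{KTB}, and the new notion is the stronger of the two.

\subsection{Connection to topology}

Let $\emb(k)$ be the least $M$ such that $\RP^k$ embeds smoothly in $\RR^M$. Let $\lev(k)$, the \emph{level}, be the least $M$ for which there is a continuous map
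\[
g:\{(x,y)\in\RP^k\times\RP^k: x\neq y\}\longrightarrow\RR^M\setminus\{0\},\qquad g(y,x)=-g(x,y).
\]
An embedding $\iota$ gives such a map, namely $\iota(x)-\iota(y)$, so $\lev(k)\leq\emb(k)$. The following converse rests on Haefliger's embedding theorem~\cite{Haefliger}. See~\cite[Theorems~1.3 and~1.4]{GL}, and~\cite[Section~2]{Gonzalez} for $k=3,10$.

\begin{theorem}[Gonz\'alez--Landweber, Gonz\'alez]\label{thm:GL}
If $k\notin\{5,6,7,11,12,14,15\}$, then $\lev(k)=\emb(k)$.
\end{theorem}

No general formula for $\emb(k)$ is known. It equals $2k$ when $k$ is a power of two, including $k=1$~\cite[\S11]{MS}, and it is at most $2k-1$ otherwise~\cite{Hopf,HH}. It is always at least $2k-O(\log k)$~\cite{Davis}.

\section{Feature maps}

In this section, we construct feature maps that allow universal approximation (Section~\ref{sec:universal}), and we give two criteria that rule it out (Section~\ref{sec:obstructions}).

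\subsection{Universal feature maps}\label{sec:universal}

Call a continuous map $P:S\to\RR^m$ \emph{universal} if, for every scalar target $f$, there are forms $G_a\in\Sym{r^a}{m}$ with $\|G_a\circ P-f\|\to0$ as $a\to\infty$. By Lemma~\ref{lem:factor}, a universal feature map of width $m$ in layer $i$ shows that $m_i\leq m$. The first $i$ layers can then be chosen independently of the target.

Our first construction is algebraic. Let $P=(\ell_1^s,\ldots,\ell_m^s)$ for real linear forms $\ell_j$ and $s\geq2$. Call $x\in S$ \emph{regular} if the $\ell_j$ with $\ell_j(x)\neq0$ span all linear forms, and the only solutions $z\in\CC^n$ of $P(z)=P(x)$ are $z=\zeta x$ with $\zeta^s=1$.

\begin{restatable}{lemma}{Conductor}\label{lem:conductor}
Suppose $P=(\ell_1^s,\ldots,\ell_m^s)$ has a regular point. Then there is a real form $c$ of degree divisible by $2s$, positive at all regular points, with the following property. For every real form $g$ of degree divisible by $s$, there is a real form $G$ with $cg=G\circ P$.
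\end{restatable}

So complex double points do no harm if they avoid the real sphere. This can be arranged with $2n-1$ linear forms.

\begin{restatable}{proposition}{Nodes}\label{prop:nodes}
Let $t_1,\ldots,t_{2n-1}\in\RR$ be algebraically independent over $\mathbb Q$, and let $\ell_j(x)=\sum_{k=1}^nx_kt_j^{k-1}$. For every $i\geq1$, the feature map $(\ell_1^{r^i},\ldots,\ell_{2n-1}^{r^i})$ is universal.
\end{restatable}

Our second construction is analytic, and applies to maps whose image is nearly spherical.

\begin{restatable}{proposition}{Round}\label{prop:round}
Let $\iota:S\to\RR^m$ be a smooth immersion with $|\iota|=1$ and $\iota(-x)=(-1)^r\iota(x)$, such that $\iota(x)\neq\pm\iota(y)$ whenever $x\neq\pm y$. Then every $C^2$ map $P:S\to\RR^m$ with the same parity that is sufficiently $C^2$-close to $\iota$ is universal.
\end{restatable}

\subsection{Folds and cusps}\label{sec:obstructions}

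Call $P\in\Sym{s}{n}^m$ \emph{folded} if it has a zero on $S$, or if for every positive definite symmetric matrix $B$ there are $x,y\in S$ and $\lambda>0$ with
\begin{equation}\label{eq:fold}
x^TBy=0,\qquad P(y)=\lambda P(x).
\end{equation}
If $F=G\circ P$ and $\deg G=N$, then~\eqref{eq:fold} gives $F(y)=\lambda^NF(x)$. For a scalar network, one such relation says little, since $x$, $y$ and $\lambda$ move with the weights and $N$ is unbounded. We use many relations at once to show that a random target violates one of them.

\begin{restatable}[One target for all folds]{proposition}{Folds}\label{prop:folds}
Given $n,m,s$, there is an even continuous function $f:S\to[1,2]$ such that $\|G\circ P-f\|\geq1/10$ for every folded $P\in\Sym{s}{n}^m$ and every real form $G$ of positive degree.
\end{restatable}

For odd activations there need not be any fold. The obstruction then comes from a cusp.

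\begin{restatable}[Cusps]{lemma}{Cusp}\label{lem:cusp}
There is an absolute constant $\delta\in(0,1)$ with the following property. Let $r\geq3$ be odd, $D\geq1$ an integer, and $Q(t)=1+2\beta t+t^2$ with $-1<\beta<1$. Then no $H\in\RR[t^r]$ satisfies $|H-Q^D|\leq\delta Q^D$ on $\RR$.
\end{restatable}

\section{General results}

We now state the thresholds. In the first layer, the bottleneck theorem holds in the strong form, and its width cannot be increased.

\begin{restatable}[First layer]{theorem}{First}\label{thm:first}
For all $n,r\geq2$,
\[
2n-1=m_1\geq m_2\geq m_3\geq\cdots.
\]
If $r$ is even, there is a scalar target with values in $[1,2]$ on which every network with $d_1\leq2n-2$ and $h\geq2$ has error at least $1/10$. If $r$ is odd, every such network with $n$ outputs has error at least $\delta/3$ on the target $f(x)=x$.
\end{restatable}

In particular, $m_i$ takes a constant value $m_\infty$ for all large $i$. Our main result identifies it.

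\begin{restatable}[Late layers]{theorem}{Deep}\label{thm:deep}
If $r$ is odd, then $m_\infty=n$. If $r$ is even, then
\[
1+\lev(n-1)\ \leq\ m_\infty\ \leq\ 1+\emb(n-1),
\]
and in each layer the lower bound is witnessed by a scalar target with values in $[1,2]$ and error $1/10$. In particular, for even $r$ and $n\notin\{6,7,8,12,13,15,16\}$,
\[
m_\infty=1+\emb(n-1).
\]
\end{restatable}

Thus even activations need width $2n-O(\log n)$ in every layer, while odd activations eventually need about half as much. Table~\ref{tab:values} lists some values.

\begin{table}[ht]
\centering
\caption{Least width that allows universal approximation}\label{tab:values}
\medskip
\begin{tabular}{lcccccccc}
\toprule
Number of inputs $n$ & 2&3&4&5&9&10&11&17\\
\midrule
First layer, any $r$ & 3&5&7&9&17&19&21&33\\
Late layers, $r$ even & 3&5&6&9&17&18&18&33\\
Late layers, $r$ odd & 2&3&4&5&9&10&11&17\\
\bottomrule
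\end{tabular}
\end{table}

We can now say exactly when the bottleneck of~\cite{KTB} extends to approximation. There are no exceptional values of $n$ here.

\begin{restatable}{corollary}{Power}\label{cor:power}
The width $2n-2$ is an approximation bottleneck in every layer if and only if $r$ is even and $n-1$ is a power of two. The same holds if only scalar targets are allowed.
\end{restatable}

The constructions above place wide layers around the narrow one. For quadratic networks of width $2n-1$, this is unnecessary.

\begin{restatable}[Constant width]{theorem}{Narrow}\label{thm:narrow}
Let $r=2$. The networks with widths $(n,m,\ldots,m,1)$, of all depths $h\geq2$, are uniformly dense in the even continuous functions on $S$ if and only if $m\geq2n-1$.
\end{restatable}

Finally, the lower bounds near $2n$ cannot be improved from uniform error to mean-square error.

\begin{restatable}{proposition}{Mean}\label{prop:mean}
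For all $n,r\geq2$ and $i\geq1$, every target is a limit in $L^2(S)$ of networks with $d_i=n+1$.
\end{restatable}

\section{Conclusion}

We have determined when the algebraic bottleneck of a deep polynomial network is also an obstruction to approximation. The algebraic bottleneck comes from complex double points. Our obstructions come from what happens on the real sphere. Cusps are forced in the first layer but can be smoothed by earlier layers when the narrow layer comes later. Folds are forced by the topology of projective space, and persist in every layer.

Several questions remain open. We have not estimated the layer at which $m_i$ reaches $m_\infty$, and for even $r$ seven values of $n$ are only bounded. For odd $r$, our lower bounds use $n$ outputs, and the first-layer threshold for scalar targets may be smaller. The proof of Theorem~\ref{thm:narrow} uses a neuron that is exactly constant on the sphere, and we do not know the least constant width for $r\geq3$.

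\appendix
\section{Technical proofs}

We use one observation repeatedly. Suppose all monomials of a polynomial have degrees of the same parity. Multiplying them by powers of $|x|^2$ gives a form of any sufficiently large degree of that parity, with the same values on $S$. We call this \emph{homogenizing}.

\Factor*
\begin{proof}
Cutting a network after its $i$-th activation gives $G\circ P$. Conversely, powers of linear forms span the forms of each degree. So any tuple of forms of degree $r^a$ is a network of depth $a+1$: the first matrix lists the linear forms, the middle matrices are identities, and the last takes linear combinations. (For $a=0$ it is a single matrix.) Apply this to $(p_1,\ldots,p_m)$ and to $G$.
\end{proof}

\Conductor*
\begin{proof}
Let $R=\CC[z_1,\ldots,z_n]$, let $R'\subset R$ be spanned by the forms of degree divisible by $s$, and let $A=\CC[\ell_1^s,\ldots,\ell_m^s]\subset R'$. The $\ell_j$ generate $R$ and are integral over $A$. Hence $R$, and therefore $R'$, is a finite $A$-module.

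Fix a regular point $x$, and let $\mathfrak m\subset A$ be generated by the elements $\ell_j^s-\ell_j(x)^s$. Their common zeros are the points $\zeta x$ with $\zeta^s=1$, and their Jacobian has rank $n$ at each of these. So $\mathfrak mR$ is the radical ideal of these points. If $g\in R'$, then $g-g(x)$ vanishes on them and lies in $\mathfrak mR$. Averaging over $z\mapsto\zeta z$ shows that it lies in $\mathfrak mR'$. Thus $R'/A=\mathfrak m(R'/A)$. By Nakayama's lemma, the ideal
\[
I=\{a\in A: aR'\subset A\}
\]
has an element that is nonzero at $x$.

The ideal $I$ is homogeneous and stable under complex conjugation, so it is generated by real forms $c_1,\ldots,c_k$. Let $d$ be their largest degree, a multiple of $s$, and put $c=\sum_jc_j^2|x|^{2(d-\deg c_j)}$. This form has degree $2d$ and is positive at every regular point. Each summand lies in $c_jR'$, so $cR'\subset A$. Hence $cg=G\circ P$ for a complex form $G$, which we may replace by its real part.
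\end{proof}

\Nodes*
\begin{proof}
Put $s=r^i$. We first show that every $x\in S$ is regular. Identify vectors with polynomials in $t$ of degree less than $n$, so that $\ell_j(x)=x(t_j)$. At least $n$ of the values $x(t_j)$ are nonzero, and any $n$ of the $\ell_j$ are independent.

Suppose a complex polynomial $z$ of degree less than $n$ satisfies $z(t_j)=\omega_jx(t_j)$ with $\omega_j^s=1$ for all $j$. Let a bar denote conjugation of coefficients. Then $z\bar z=x^2$ at $2n-1$ points, hence identically. Write $z/x=U/V$ in lowest terms, with $V$ monic of degree $k$. From $U\bar U=V\bar V$ and coprimality we get $U=\alpha\bar V$ for a nonzero constant $\alpha$. So $V$ and $\bar V$ are coprime, and in particular have no real zeros. Both divide $x$, so $x$ has at most $n-1-2k$ real zeros. It follows that at least $n+2k$ indices $j$ satisfy
\[
\alpha\bar V(t_j)-\omega_jV(t_j)=0.
\]
If $k\geq1$, the polynomials $\alpha\bar V-\omega_jV$ are nonzero. These $t_j$ are then algebraic over the field generated by $\alpha$ and the coefficients of $V$ and $\bar V$. That field has transcendence degree at most $2k+1<n+2k$, a contradiction. So $k=0$, $z=\alpha x$ and $\alpha^s=1$.

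The form $c$ of Lemma~\ref{lem:conductor} is therefore positive on $S$. Given a scalar target $f$, approximate $f/c$ uniformly by a polynomial $g$ with the parity of $r$. For every large $a$, homogenize $g$ to degree $sr^a-\deg c$. Then $cg$ approximates $f$, and $cg=G\circ P$ with $\deg G=r^a$.
\end{proof}

\Round*
\begin{proof}
For $y\in S$, let $\nu_0(y)$ be the projection of $\iota(y)$ onto the orthogonal complement of $dP_y(T_yS)$, and put $\nu=\nu_0/(\nu_0\cdot P)$. When $P=\iota$ we have $\nu=\iota$. So for $P$ near $\iota$, the map $\nu$ is well defined, continuous and uniformly close to $\iota$. It has the same parity as $\iota$.

Set $K(x,y)=\nu(y)\cdot P(x)$. The function $K(\cdot,y)$ has value $1$ and a critical point at $y$. Uniformly in $y$, it is $C^2$-close to
\[
x\mapsto\iota(y)\cdot\iota(x)=1-\tfrac12|\iota(x)-\iota(y)|^2.
\]
On a ball of fixed radius about $y$, the latter function is at least $1/2$ and has uniformly negative definite Hessian. Outside this ball and its antipode, its modulus is bounded away from $1$. Hence, for $P$ close enough to $\iota$, there is $c>0$ with
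\begin{equation}\label{eq:gauss}
|K(x,y)|\leq\exp(-c\dist(x,y)^2)\qquad(x,y\in S).
\end{equation}
Let $-H_y$ be the Hessian of $K(\cdot,y)$ at $y$. The quadratic form $H_y$ is positive definite and continuous in $y$, and $\det H_y$ is even in $y$. Taylor's formula at $y=\exp_xw$, together with the continuity of $H$, gives
\begin{equation}\label{eq:taylor}
K(x,\exp_xw)=1-\tfrac12H_x(w)+o(|w|^2)\qquad(w\in T_xS),
\end{equation}
uniformly in $x$.

For a scalar target $g$ and $N=r^a$ with $a\geq1$, define the form
\[
G(z)=N^{(n-1)/2}\int_S(\nu(y)\cdot z)^Ng(y)\,dy .
\]
The integrand is even in $y$. To evaluate $G(P(x))$, take twice the integral over the hemisphere centered at $x$ and substitute $y=\exp_x(w/\sqrt N)$. Use~\eqref{eq:taylor} for bounded $w$ and~\eqref{eq:gauss} for the tails. As $a\to\infty$, this gives
\[
G(P(x))\longrightarrow2(2\pi)^{(n-1)/2}(\det H_x)^{-1/2}g(x)
\]
uniformly in $x$. The factor in front of $g$ is positive, continuous and even, so every scalar target arises as such a limit.
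\end{proof}

\Folds*
\begin{proof}
Below, $c,C>0$ denote constants depending only on $n,m,s$, and $\eta>0$ is small.

\emph{Step 1: a random target.} Let $T$ be a maximal $\eta$-separated subset of $\RP^{n-1}$. Every ball of radius $2\eta$ contains at most $\kappa=\kappa(n)$ points of $T$. Put $\psi_t=\max(0,2\eta-\dist(\cdot,t))$, so that $\sum_t\psi_t\geq\eta$, and define
\[
f=\frac{\sum_{t\in T}\xi_t\psi_t}{\sum_{t\in T}\psi_t},
\]
where the $\xi_t$ are independent and uniform on $\{1,2\}$. Then $1\leq f\leq2$, and $\log f$ is $C/\eta$-Lipschitz. The value $f(x)$ depends only on the $\xi_t$ with $\dist(x,t)<2\eta$. It equals each of $1$ and $2$ with probability at least $2^{-\kappa}$.

\emph{Step 2: there are few patterns of folds.} Fix an $\eta^2$-net $U\subset S$ with $|U|\leq C\eta^{-2(n-1)}$. For $P\in\Sym{s}{n}^m$ and $0<\alpha\leq\alpha'$, define the \emph{pattern} $\Gamma(P,\alpha,\alpha')$ to be the set of $(u,v)\in U\times U$ for which there are $x,y\in S$ and $\lambda\in[\alpha,\alpha']$ with
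\[
|x-u|\leq\eta^2,\qquad|y-v|\leq\eta^2,\qquad|x\cdot y|\leq\tfrac12,\qquad P(y)=\lambda P(x).
\]
By quantifier elimination, membership is decided by the signs of a fixed finite list of polynomials in $(P,\alpha,\alpha',u,v,\eta)$. So a pattern is determined by the signs of at most $C|U|^2$ polynomials of bounded degree in $(P,\alpha,\alpha')$. For bounded degree and a fixed number $b$ of variables, $k$ polynomials realize $O(k^b)$ sign vectors~\cite{PR}. Hence there are at most $\eta^{-C}$ patterns.

\emph{Step 3: large patterns are spread out.} Let $\mu$ be the uniform probability measure on the Frobenius ball $\mathcal B$ of radius $1/2$ about the identity in the space of symmetric matrices. For $u,v\in S$, the linear functional $B\mapsto u^TBv$ has norm at least $1/\sqrt2$, so
\begin{equation}\label{eq:slab}
\mu\{B:|u^TBv|\leq\tau\}\leq C\tau .
\end{equation}
Say that $(u,v)$ \emph{covers} $B\in\mathcal B$ if $|u^TBv|\leq3\eta^2$. Call a pattern \emph{large} if its pairs together cover a set of measure at least $1/10$.

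In a large pattern $\Gamma$, choose a maximal sequence of pairs $(u_1,v_1),\ldots,(u_L,v_L)$ in which each pair has a \emph{fresh} endpoint, meaning one at distance more than $4\eta$ in $\RP^{n-1}$ from all endpoints of earlier pairs. By maximality, both endpoints of every pair in $\Gamma$ lie within $4\eta$ of the set of chosen points. Matrices in $\mathcal B$ have operator norm at most $3/2$. So each covered $B$ satisfies $|u^TBv|\leq3\eta^2+12\eta$ for two chosen points $u,v$. By~\eqref{eq:slab}, $(2L)^2C\eta\geq1/10$, that is, $L\geq c\eta^{-1/2}$.

\emph{Step 4: choosing the target.} For $k=-5,\ldots,4$, let
\[
J_k=\left[\tfrac k5-0.22,\ \tfrac{k+1}5+0.22\right].
\]
These intervals have length $0.64<\log2$. Fix $k$ and a large pattern $\Gamma$, and consider the event
\begin{equation}\label{eq:event}
\log f(v)-\log f(u)\in J_k\quad\text{for all }(u,v)\in\Gamma .
\end{equation}
We have $\dist(u_j,v_j)\geq1-2\eta^2>4\eta$. So the variables $\xi_t$ that determine $f$ at the fresh endpoint of the $j$-th pair affect neither its other endpoint nor any earlier pair. Condition on all the remaining variables. The values $1$ and $2$ at the fresh endpoint cannot both put the $j$-th difference in $J_k$. Hence~\eqref{eq:event} has probability at most $(1-2^{-\kappa})^L$. For small $\eta$,
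\[
10\,\eta^{-C}(1-2^{-\kappa})^{c\eta^{-1/2}}<1.
\]
We can therefore fix $f$ so that~\eqref{eq:event} fails for every $k$ and every large pattern.

\emph{Step 5: no folded map approximates it.} Suppose $P$ is folded, $\deg G=N\geq1$, and $F=G\circ P$ satisfies $\|F-f\|<1/10$. Then $F>0$ on $S$, so $P$ has no zero there. Moreover $|\log F-\log f|\leq\log(10/9)<0.106$. Put
\[
\Gamma_k=\Gamma\big(P,\ e^{k/(5N)},\ e^{(k+1)/(5N)}\big),\qquad k=-5,\ldots,4.
\]
For $B\in\mathcal B$, take $x,y,\lambda$ as in~\eqref{eq:fold}. Then $|x\cdot y|=|x^T(I-B)y|\leq1/2$, and
\[
N\log\lambda=\log F(y)-\log F(x)\in[-1,1].
\]
The points of $U$ nearest to $x$ and $y$ thus form a pair in some $\Gamma_k$, and this pair covers $B$. Hence one of the ten patterns $\Gamma_k$ is large.

For any $(u,v)$ in that pattern, with witnesses $x,y,\lambda$, the number $\log f(v)-\log f(u)$ is within $0.212+C\eta\leq0.22$ of $N\log\lambda\in[k/5,(k+1)/5]$. So~\eqref{eq:event} holds, contrary to the choice of $f$.
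\end{proof}

\Cusp*
\begin{proof}
Suppose $|H-Q^D|\leq\delta Q^D$ on $\RR$, for some $\delta\leq1$. The coefficient of $t^2$ in $Q^D$ is $\gamma=D+2\beta^2D(D-1)$. Define polynomials $E$ and $U$ by
\[
E(\gamma t^2)=\tfrac12\big(Q(t)^D+Q(-t)^D\big),\qquad U(\gamma t^2)=\tfrac12\big(H(t)+H(-t)\big).
\]
Then $E'(0)=1$, and the coefficients of $E$ are nonnegative because only even powers of $\beta$ occur. Since $r$ is odd, $U(z)$ is a polynomial in $z^r$, so $U'(0)=0$. From $0<Q\leq e^{Q-1}$ we get
\[
E(\gamma t^2)\leq e^{Dt^2}\cosh(2\beta Dt)\leq e^{(D+2\beta^2D^2)t^2}\leq e^{3\gamma t^2}.
\]
Thus $|E(z)|\leq e^{3|z|}$ on $\CC$, and $|U(z)-E(z)|\leq\delta e^{3z}$ for $z\geq0$.

By rotational symmetry, $|U(z)|\leq2e^{3|z|}$ on both rays that bound the sector $0\leq\arg z\leq2\pi/r$. Let $\omega$ be the unit complex number that bisects this sector. There we have $\operatorname{Re}(z/\omega)\geq|z|\cos(\pi/r)\geq|z|/2$. So $U(z)e^{-6z/\omega}$ tends to zero at infinity in the sector, and has modulus at most $2$ on its boundary. The maximum principle and rotational symmetry give $|U(z)|\leq2e^{6|z|}$ on $\CC$.

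The difference $\Delta=E-U$ therefore satisfies
\[
|\Delta(z)|\leq3e^{6|z|}\ \text{ on }\CC,\qquad|\Delta|\leq\delta e^3\ \text{ on }[0,1],\qquad\Delta'(0)=1.
\]
These bounds do not involve $r$, $D$ or $\beta$. If there were examples with $\delta\to0$, Montel's theorem would give an entire function that vanishes on $[0,1]$ and has derivative $1$ at the origin, which is impossible.
\end{proof}

\First*
\begin{proof}
Proposition~\ref{prop:nodes} gives $m_i\leq2n-1$ for every $i$.

For the lower bound, let $P=(\ell_1^r,\ldots,\ell_{2n-2}^r)$ with arbitrary linear forms $\ell_j$. Choose $u,v\in S$ such that the first $n-1$ forms vanish at $u$ and the others vanish at $v$. Then
\begin{equation}\label{eq:split}
P(au+bv)=a^rP(u)+b^rP(v).
\end{equation}
If $u=\pm v$, then $P(u)=0$. In that case $P$ is folded, and every network that factors through $P$ has error at least $1$ on the target $x$. Assume now that $u$ and $v$ are independent.

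Let $r$ be even. Given a positive definite $B$, choose $a,b>0$ with $a^2u^TBu=b^2v^TBv$. The vectors $au+bv$ and $au-bv$ are $B$-orthogonal, and have the same image by~\eqref{eq:split}. Normalizing them gives~\eqref{eq:fold}. So $P$ is always folded, and Proposition~\ref{prop:folds} provides the target.

Let $r$ be odd, and suppose a network $F=G\circ P$ of degree $D$ satisfies $\|F-x\|<\delta/3$. Then $\big||F|^2-1\big|\leq\delta$ on $S$. Put
\[
H(t)=|F(tu+v)|^2,\qquad Q(t)=|tu+v|^2=1+2(u\cdot v)t+t^2.
\]
Homogeneity gives $|H-Q^D|\leq\delta Q^D$, and $H\in\RR[t^r]$ by~\eqref{eq:split}. This contradicts Lemma~\ref{lem:cusp}. Hence $m_1=2n-1$ for both parities.

In particular $m_2\leq m_1$. For $i\geq2$, the number $r^i-r^{i-1}$ is even. Homogenizing shows that each feature map in layer $i$ agrees on $S$ with one in layer $i+1$, so $m_{i+1}\leq m_i$.
\end{proof}

\Deep*
\begin{proof}
\emph{Even $r$, lower bound.} Let $m\leq\lev(n-1)$, and let $P$ be a feature map of width $m$ in any layer. By Proposition~\ref{prop:folds}, it suffices to show that $P$ is folded. We may assume that $P$ has no zero on $S$. Its coordinates are nonnegative, so $\pi=P/\sum_jP_j$ is a continuous map from $\RP^{n-1}$ to an affine space of dimension $m-1$.

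Fix a positive definite $B$. For independent $x,y\in S$, let $X$ be the matrix with columns $x,y$, and let $x',y'$ be the columns of $X(X^TBX)^{-1/2}$. They are $B$-orthonormal. This construction commutes with right multiplication of $X$ by orthogonal matrices, and in particular with swapping the columns or changing their signs. So
\[
g(x,y)=\pi(x')-\pi(y')
\]
is a continuous antisymmetric map from pairs of distinct points of $\RP^{n-1}$ to a vector space of dimension $m-1<\lev(n-1)$. It must have a zero. Normalizing the corresponding $x',y'$ gives~\eqref{eq:fold}.

\emph{Even $r$, upper bound.} Let $m=1+\emb(n-1)$. The unit vectors of $\RR^m$ with positive coordinates form a manifold diffeomorphic to $\RR^{m-1}$. Embedding $\RP^{n-1}$ in it gives an even map $\iota$ as in Proposition~\ref{prop:round}, with all $\iota_j>0$. Approximate the smooth even functions $\iota_j^{1/r}$ in $C^2(S)$ by even polynomials $p_j$. Then $(p_1^r,\ldots,p_m^r)$ is $C^2$-close to $\iota$, hence universal. For all large $i$, the $p_j$ can be homogenized to degree $r^{i-1}$. Thus $m_\infty\leq m$. The stated equality now follows from Theorem~\ref{thm:GL}.

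\emph{Odd $r$, lower bound.} A feature map of width $n-1$ is odd, so it has a zero on $S$ by the Borsuk--Ulam theorem. The network vanishes there, and has error at least $1$ on the target $x$.

\emph{Odd $r$, upper bound.} Consider the odd homeomorphism
\[
\sigma:S\to S,\qquad\sigma(x)=\rho_r(x)/|\rho_r(x)|.
\]
We construct a feature map $P$ of width $n$ such that $P\circ\sigma^{-1}$ is $C^2$-close to the identity. Since $\sigma^{-1}$ is not differentiable, this requires a special choice of polynomials. Put
\[
\psi(z)=e^{-z}\sum_{a=0}^{r-1}\frac{z^a}{a!},\qquad w(x)=\int_0^\infty\tau^{-1/2}\prod_{j=1}^n\psi(\tau x_j^2)\,d\tau\quad(x\neq0).
\]
The function $w$ is positive, even, and positively homogeneous of degree $-1$. On $S$, the exponential factors multiply to $e^{-\tau}$, so $w$ agrees there with an even polynomial:
\[
w(x)=\sum_{\alpha\in\{0,\ldots,r-1\}^n}\frac{\Gamma(\alpha_1+\cdots+\alpha_n+\frac12)}{\alpha_1!\cdots\alpha_n!}\,x^{2\alpha}\qquad(x\in S).
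\]

We claim that $\Omega(y)=w(\rho_r^{-1}y)^r$ is $C^2$ on $\RR^n\setminus\{0\}$. Indeed, $\psi'(z)=-z^{r-1}e^{-z}/(r-1)!$, so for real $t$,
\[
\frac{d}{dt}\psi(\tau|t|^{2/r})=-\frac{2\tau^r}{r!}\,t\,e^{-\tau|t|^{2/r}},\qquad
\frac{d^2}{dt^2}\psi(\tau|t|^{2/r})=-\frac{2\tau^r}{r!}\Big(1-\frac2r\tau|t|^{2/r}\Big)e^{-\tau|t|^{2/r}}.
\]
Both are continuous, including at $t=0$. Locally uniformly in $y\neq0$, the $y$-derivatives of order at most two of the integrand of $w(\rho_r^{-1}y)$ are bounded by $C\tau^{-1/2}(1+\tau)^Ce^{-c\tau}$. Differentiating under the integral proves the claim.

The function $\Omega$ is also positively homogeneous of degree $-1$. So for $x\in S$ and $u=\sigma(x)$ we have $\Omega(u)=|\rho_r(x)|\,w(x)^r$, which gives
\[
\rho_r\big(w(x)x\big)=\Omega(u)\,u,\qquad Z(x):=\sum_j\big(w(x)x_j\big)^{2r}=\Omega(u)^2.
\]
Choose a univariate polynomial $R$ that is $C^2$-close to $z^{-1/(2r)}$ on a compact interval of $(0,\infty)$ containing $Z(S)$. The functions $p_j=x_j\,w(x)\,R(Z(x))$ are odd polynomials on $S$, and $P=(p_1^r,\ldots,p_n^r)$ satisfies
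\[
P(\sigma^{-1}u)=\Omega(u)\,R\big(\Omega(u)^2\big)^r\,u .
\]
This map is odd, and as $C^2$-close to the identity as we wish. By Proposition~\ref{prop:round} with $\iota(u)=u$, it is universal. Composition with $\sigma$ permutes the targets and preserves the uniform norm, so $P$ is universal too. Homogenizing the $p_j$ to degree $r^{i-1}$ gives $m_i\leq n$ for all large $i$.
\end{proof}

\Power*
\begin{proof}
By Theorem~\ref{thm:first}, the condition says that $m_\infty=2n-1$. For odd $r$ we have $m_\infty=n<2n-1$. Let $r$ be even. If $n-1$ is a power of two, then $\lev(n-1)=\emb(n-1)=2n-2$, so $m_\infty=2n-1$, with scalar targets as witnesses. Otherwise $\emb(n-1)\leq2n-3$, so $m_\infty\leq2n-2$.
\end{proof}

\Narrow*
\begin{proof}
Necessity follows from Theorem~\ref{thm:first}. For sufficiency, put $M=2n-2\geq2$. One neuron will hold the constant $1$, which supplies biases for the other $M$. Let $\mathcal G$ be the set of finite compositions of affine maps of $\RR^M$ and $\rho_2$.

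\emph{Step 1: $\mathcal G$ approximates flows.} Call a locally Lipschitz vector field $X$ on $\RR^M$ \emph{admissible} if, for each compact set, there are $g_\tau\in\mathcal G$ with $g_\tau=\mathrm{id}+\tau X+o(\tau)$ uniformly on that set as $\tau\downarrow0$. Admissibility is preserved by sums (compose the maps), positive multiples, linear changes of coordinates, and locally uniform limits. If $X$ is admissible, the error estimate for Euler's method shows that the $N$-th iterate of $g_{t/N}$ tends to the time-$t$ flow of $X$. Hence this flow is a uniform limit of elements of $\mathcal G$ on any compact set where it is defined.

Let $\mathfrak g$ be the vector space of polynomial fields $X$ such that both $X$ and $-X$ are admissible. For $X,X'\in\mathfrak g$, the commutator of their flows for time $\sqrt\tau$ is $\mathrm{id}+\tau[X,X']+o(\tau)$, and it can be approximated arbitrarily well in $\mathcal G$. So $\mathfrak g$ is a Lie algebra. It contains the affine fields. It also contains each $y_j^2\partial_j$. Indeed,
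\[
t+\epsilon t^2=\epsilon\Big(t+\frac1{2\epsilon}\Big)^2-\frac1{4\epsilon},
\]
and we may take $\epsilon=\pm\tau$ in coordinate $j$ and $\epsilon=\tau^2$ in the others. For $a\geq1$, we have
\begin{align*}
[y_1^2\partial_1,\ y_1^a\partial_2]&=a\,y_1^{a+1}\partial_2,\\
[y_1^a\partial_2,\ y_2^2\partial_2]&=2\,y_1^ay_2\partial_2,\\
[y_1y_2\partial_1,\ y_1^a\partial_2]&=a\,y_1^ay_2\partial_2-y_1^{a+1}\partial_1 .
\end{align*}
The first identity puts every $y_1^a\partial_2$ in $\mathfrak g$. The second gives every $y_1^ay_2\partial_2$, and by symmetry $y_1y_2\partial_1$. The third then gives every $y_1^{a+1}\partial_1$. After linear changes of coordinates, $\mathfrak g$ contains $\ell(y)^av$ for each linear form $\ell$ and vector $v$ with $\ell(v)\neq0$. These fields span all polynomial fields. By taking limits, every locally Lipschitz field is admissible.

\emph{Step 2: the first layer.} Let $f$ be an even continuous function on $S$, with a minimum at $x_*$. Fix distinct real numbers $t_1,\ldots,t_{2n-1}$. Give the real polynomials of degree less than $n$ the inner product $\sum_jx(t_j)y(t_j)$. Identify $\RR^n$ isometrically with this space so that $x_*$ is a multiple of $t^{n-1}$. Take $P_j(x)=x(t_j)^2$, so that $\sum_jP_j=1$ on $S$. Let $Y(x)\in\RR^M$ consist of the first $M$ coordinates of $P(x)-P(x_*)$. Then $(1,Y)$ is a linear function of $P$ on $S$.

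Suppose $Y(y)=\lambda Y(x)$ with $x,y\in S$ and $\lambda>0$. The coordinates of $P-P(x_*)$ sum to zero, so the last one satisfies the same relation. By interpolation at the $2n-1$ points,
\[
(y-\sqrt\lambda\,x)(y+\sqrt\lambda\,x)=(1-\lambda)x_*^2
\]
as polynomials in $t$. If $\lambda=1$, then $y=\pm x$. If $\lambda\neq1$, the right side is a nonzero multiple of $t^{2n-2}$. Both factors are then multiples of $t^{n-1}$, so $x,y\in\{\pm x_*\}$.

Consequently, the compact set $\Sigma=Y(S)$ contains $0$ and meets each open ray from $0$ at most once. Also $f=f(x_*)+\tilde f\circ Y$, where $\tilde f\geq0$ is continuous on $\Sigma$ and $\tilde f(0)=0$.

\emph{Step 3: a radial flow.} Let $\varepsilon>0$. For each unit vector $\omega\in\RR^M$, Step 2 lets us choose a number $\chi>0$ such that
\begin{equation}\label{eq:radial}
\big|\chi|y|^2-\tilde f(y)\big|<\varepsilon
\end{equation}
at the points $y\in\Sigma$ on the closed ray through $\omega$. The points of $\Sigma$ that violate~\eqref{eq:radial} form a compact set disjoint from this ray. So the same $\chi$ works for all directions near $\omega$. The condition~\eqref{eq:radial} is convex in $\chi$. A partition of unity therefore gives a smooth positive function $\chi$ on the unit sphere of $\RR^M$ such that~\eqref{eq:radial} holds with $\chi(y/|y|)$ for all $y\in\Sigma\setminus\{0\}$.

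The map $y\mapsto\chi(y/|y|)^{1/2}y$ is the time-one flow of the Lipschitz field $\frac12\log\chi(y/|y|)\,y$, where both are extended by zero at the origin. By Step 1, there is $g\in\mathcal G$ with
\[
\big\|\,f(x_*)+|g\circ Y|^2-f\,\big\|<2\varepsilon.
\]
Write $g=A_k\rho_2\cdots\rho_2A_0$ with affine maps $A_j$. After the first layer, use hidden layers whose values on $S$ before activation are
\[
(1,A_0Y),\quad(1,A_1\rho_2A_0Y),\quad\ldots,\quad(1,g\circ Y).
\]
Each is a linear function of the activated previous layer, and has width $M+1=2n-1$. The output $f(x_*)+|g\circ Y|^2$ is a linear function of the last activated layer.
\end{proof}

\Mean*
\begin{proof}
Put $s=r^i$ and $P=(x_1^s,\ldots,x_n^s,(x_1+\cdots+x_n)^s)$. If $z_j^s=1$ for all $j$ and $|z_1+\cdots+z_n|=n$, then all $z_j$ are equal. So $(1,\ldots,1)/\sqrt n$ is regular, and the form $c$ of Lemma~\ref{lem:conductor} is nonzero almost everywhere on $S$. As in the proof of Proposition~\ref{prop:nodes}, for each polynomial $g$ with the parity of $r$, the function $cg$ agrees on $S$ with a network through $P$ of any sufficiently large depth. If $\phi\in L^2(S)$ has this parity and is orthogonal to all such $cg$, then $c\phi=0$, so $\phi=0$. These functions are therefore dense among the $L^2$ functions of that parity. Apply this to each coordinate of the target.
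\end{proof}

\end{document}
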